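# A Short Convergence Proof for the Backward Simulation Method in Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-Squares Monte Carlo (LSMC) methods solve a Bellman equation with one regression per time step. Shen and Weng (2019) proposed such a method, the Backward Simulation and Backward Updating (BSBU) algorithm, and stated a convergence rate for it. This paper derives that rate in about a page from a single scalar recursion, using only convexity and two second-moment computations. The argument also gives a finite-sample bound with explicit constants. One hypothesis of the original theorem needs correcting: its eigenvalue condition must involve the absolute values of the basis functions, and it must include the initial time. An example shows that the theorem is false if either correction is omitted.

## 1 Introduction

Dynamic programming reduces a discrete-time stochastic control problem to a sequence of maximizations and conditional expectations. The LSMC approach, which goes back to Carriere (1996), Longstaff and Schwartz (2001), and Tsitsiklis and Van Roy (2001), replaces each conditional expectation by a regression on simulated data. In the BSBU algorithm of Shen and Weng (2019), hereafter SW, the regressors are post-action states drawn afresh at each time step, and the regression may carry shape constraints. The main result of SW, their Theorem 2, bounds the error of this algorithm at the initial state.

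The difficulty is that each regression uses responses computed from the previous one. Following Belomestny et al. (2010), SW insert an infeasible "pseudo estimate" between the actual estimate and the best approximation. Their analysis runs through four lemmas and borrows two arguments from Newey (1997). We know of no other proof of this theorem, although we have not examined the text of the related thesis of Shen (2019).

Neighboring algorithms have been analyzed in other ways. Munos and Szepesvári (2008) propagate $L^p$ errors by means of concentrability coefficients. Gobet and Turkedjiev (2016) exploit fresh samples and the contraction property of least squares. Closest to our argument is Theorem 1 of Balata and Palczewski (2018), which also rests on a scalar $L^2$ recursion. It concerns a regress-later scheme with an exactly known Gram matrix, clipped values, and a bounded transition density, so it does not cover BSBU. Our two moment computations are classical; see Newey (1997) and Györfi et al. (2002, Theorem 11.1). Taking mean squares on the event that the design is well conditioned follows Cohen et al. (2013). We claim no novelty for these tools, and we prove what we need of them.

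This paper makes three contributions. Firstly, we prove the BSBU rate without the pseudo estimate, for both the linear and the shape-preserving sieve. Secondly, we show that Theorem 2 of SW is false exactly as printed, and that each of our two corrections to its eigenvalue hypothesis is needed. Under the uncorrected hypotheses we obtain the rate with an explicit extra factor. Finally, we give a one-paragraph proof of their truncation bound, so that the whole error analysis is available here.

Section 2 recalls the model, the algorithm, and the original argument. Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The proofs are in Appendix A.

## 2 Basic Framework and Motivations

### 2.1 Stochastic Optimal Control Model

Fix a horizon $T$, a discount factor $\varphi\in(0,1)$, and an initial state $X_0\in\mathbb R^d$. The state follows
$$X_{t+1}=H\big(K(X_t,a_t),\varepsilon_{t+1}\big),$$
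where the innovations $\varepsilon_{t+1}$ are independent and $K(X_t,a_t)$ is the *post-action value*. Let $\mathcal A$ be the set of adapted action processes with $a_t\in A_t(X_t)$. The goal is to compute
$$V_0(X_0)=\sup_{\mathsf a\in\mathcal A}\mathbb E\Big[\sum_{t=0}^{T-1}\varphi^tf_t(X_t,a_t)+\varphi^Tf_T(X_T)\Big].$$
As in SW, suprema and minimizers are taken to be measurable, and each $A_t$ has a measurable selection $\alpha_t(x)\in A_t(x)$.

Let $\mathcal X_R$ be a compact convex set containing $X_0$ in its interior; it is the closure of the truncated domain of SW. Let $\mathcal Q$ be the nearest-point projection onto $\mathcal X_R$, and put $\tilde H=\mathcal Q\circ H$. The auxiliary process $X^R$ starts at $X_0$, moves with $\tilde H$ in place of $H$ while it is in the interior, and freezes on the boundary. Replacing $X$ by $X^R$ above defines the admissible set $\mathcal A^R$ and the value $\tilde V_0(X_0)$.

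The auxiliary value functions satisfy $\tilde V_T=f_T$ and, for interior $x$,
$$\tilde V_t(x)=\sup_{a\in A_t(x)}\big[f_t(x,a)+\varphi\,\tilde C_t(K(x,a))\big],\qquad \tilde C_t(k)=\mathbb E\,\tilde V_{t+1}\big(\tilde H(k,\varepsilon_{t+1})\big).\tag{1}$$
On the boundary, $\tilde V_t(x)=\sup_{a\in A_t(x)}f_t(x,a)+\varphi\tilde V_{t+1}(x)$ is explicit. Hence $\tilde C_t(k)$ is also explicit when $k$ leads with certainty to a fixed boundary point. Let $\mathcal K_t$ be the set of all other post-action values of interior states.

### 2.2 A Tour Through the BSBU Algorithm

#### 2.2.1 The algorithm

Let $\phi=(\phi_0,\dots,\phi_J)^\top$ be a vector of basis functions with linear span $\mathcal S_J$. The sieve $\mathcal H_J$ is either $\mathcal S_J$ or a shape-preserving cone $\{\beta^\top\phi:\mathbf A_J\beta\ge0\}$, where $\mathbf A_J$ is a given matrix. In both cases it is convex. Starting from $\tilde V_T^{\rm E}=f_T$, do the following for $t=T-1,\dots,0$.

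1. **Simulation.** Draw $X_{t^+}^{(1)},\dots,X_{t^+}^{(M)}$ from a distribution $\mathsf Q_t$ on $\mathcal K_t$. Draw copies $\varepsilon_{t+1}^{(m)}$ of the innovation, and set $X_{t+1}^{(m)}=\tilde H(X_{t^+}^{(m)},\varepsilon_{t+1}^{(m)})$.
2. **Regression.** Put $Y_m=\tilde V_{t+1}^{\rm E}(X_{t+1}^{(m)})$. On $\mathcal K_t$, let $\tilde C_t^{\rm E}$ minimize $\sum_m\big(Y_m-g(X_{t^+}^{(m)})\big)^2$ over $g\in\mathcal H_J$. Elsewhere set $\tilde C_t^{\rm E}=\tilde C_t$.
3. **Optimization.** In the interior, define $\tilde V_t^{\rm E}$ by (1) with $\tilde C_t^{\rm E}$ in place of $\tilde C_t$. On the boundary set $\tilde V_t^{\rm E}=\tilde V_t$.

All draws are independent, within and across time steps (SW, Section 2.2.2 and Appendix A.3). We put $X_0^{(1)}=X_0$. We write $|\cdot|$ for the Euclidean norm, $\|W\|_2=(\mathbb EW^2)^{1/2}$, and $\|g\|_{\mathsf Q_t}=(\int g^2\,d\mathsf Q_t)^{1/2}$.

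#### 2.2.2 Challenges

Three features of the original argument motivate ours.

**(I) The pseudo estimate.** Lemmas 4 and 5 of SW compare three coefficient vectors. The proof of Lemma 5 bounds a regression residual by the approximation error alone, although the residual also contains the simulation noise. We compare the actual estimate directly with a best approximation.

**(II) A second random matrix.** Lemmas 3 and 6 of SW handle the maximization through the empirical second-moment matrix of the vector
$$\mathbf h_t(x)=\Big(\sup_{a\in A_t(x)}\phi_j(K(x,a))\Big)_j .$$
This matrix is unnecessary, because $\tilde V_t^{\rm E}$ is independent of the points at which it is evaluated.

**(III) Signs and the initial time.** Assumption 5 of SW bounds the largest eigenvalue of $\mathbb E[\mathbf h_t(X_t^{(1)})\mathbf h_t(X_t^{(1)})^\top]$. These matrices are defined there for $1\le t\le T-1$, but the last step of the proof invokes the bound at $t=0$. Moreover, the bound is applied through the inequality
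$$\sup_{a\in A_t(x)}|\beta^\top\phi(K(x,a))|\le|\beta^\top\mathbf h_t(x)|,\tag{2}$$
which fails in general: take $\beta$ orthogonal to $\mathbf h_t(x)$. Assumption 3 below repairs both points.

## 3 Main Results

### 3.1 Localization and Error Bound

The truncation error is controlled by Assumptions 2 and 3 of SW, which we use in the following form.

**Assumption 1.** There are numbers $\mathcal E(X_0,R)$, $\xi(R)$, $\zeta$ and a function $B$ with these properties.

(i) For every $\mathsf a\in\mathcal A$, $\mathbb P(X_t\ne X_t^R\text{ for some }t)\le\mathcal E(X_0,R)$, and $\mathbb EB(X_t)\le\zeta$ for $1\le t\le T$.

(ii) The squared rewards $f_T(x)^2$ and $f_t(x,a)^2$, $a\in A_t(x)$, are at most $B(x)$. For $x\in\mathcal X_R$ they are also at most $\xi(R)$.

**Theorem 1 (Truncation Error Estimate).** *Under Assumption 1,*
$$|V_0(X_0)-\tilde V_0(X_0)|\le T\sqrt{2(\xi(R)+\zeta)\,\mathcal E(X_0,R)}.$$

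This is Theorem 1 of SW. It is proved in Appendix A.1 and is not needed for the convergence theorem.

### 3.2 Convergence Analysis of the BSBU Algorithm

#### 3.2.1 Assumptions and statement

The next condition is Assumption 4 of SW, without its compactness requirement and its upper eigenvalue bound. As in their Section 3.3 and their proof, it refers to the auxiliary value functions. We absorb a constant into $\rho_J$.

**Assumption 2.** There are constants $\sigma$ and $\underline c_\Phi>0$ such that, for all $J$ and $0\le t\le T-1$:

(i) $\operatorname{Var}\big[\tilde V_{t+1}(\tilde H(k,\varepsilon_{t+1}))\big]\le\sigma^2$ for $k\in\mathcal K_t$;

(ii) $|\phi|\le\Upsilon(J)$ on $\mathcal K_t$;

(iii) some $p_t\in\mathcal H_J$ satisfies $|p_t-\tilde C_t|\le\rho_J$ on $\mathcal K_t$, where $\rho_J\to0$;

(iv) $\Phi_t=\int\phi\phi^\top d\mathsf Q_t$ satisfies $\lambda_{\min}(\Phi_t)\ge\underline c_\Phi$;

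(v) $J\to\infty$ and $\Upsilon^2(J)J/M\to0$ as $M\to\infty$.

The last condition is the corrected form of their Assumption 5(ii).

**Assumption 3.** Put
$$\bar{\mathbf h}_t(x)=\Big(\sup_{a\in A_t(x)}|\phi_j(K(x,a))|\Big)_j,\qquad \Psi_t=\mathbb E\big[\bar{\mathbf h}_t(X_t^{(1)})\bar{\mathbf h}_t(X_t^{(1)})^\top\big].$$
There is a constant $\bar c_\Psi$ with $\lambda_{\max}(\Psi_t)\le\bar c_\Psi$ for all $J$ and $0\le t\le T-1$.

For nonnegative basis functions $\bar{\mathbf h}_t=\mathbf h_t$, so this is precisely the condition that the proof in SW invokes.

Assumption 3 enters through one number per time step. For a function $g$ on $\mathcal K_t$, let
$$g^*(x)=\sup\big\{|g(K(x,a))|:a\in A_t(x),\ K(x,a)\in\mathcal K_t\big\},$$
with $g^*(x)=0$ if this set is empty or $x$ is on the boundary. Let $\kappa_t$ be the least number in $[1,\infty)$ such that
$$\|g^*(X_t^{(1)})\|_2\le\kappa_t\|g\|_{\mathsf Q_t}\qquad\text{for all }g\in\mathcal S_J.\tag{3}$$
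By Assumption 2(ii), (iv) and the Cauchy–Schwarz inequality, we always have $\kappa_t\le\Upsilon(J)/\sqrt{\underline c_\Phi}$.

**Theorem 2 (BSBU Algorithm Error).** *Under Assumption 2, there is an event $G$ with $\mathbb P(G^c)\le4T(J+1)\Upsilon^2(J)/(\underline c_\Phi M)$ such that*
$$\big\|\mathbb I_G\,\big(\tilde V_0^{\rm E}(X_0)-\tilde V_0(X_0)\big)\big\|_2\le4\cdot2^{T/2}\,\kappa_0\cdots\kappa_{T-1}\Big(\sigma\sqrt{\tfrac{J+1}{M}}+2\rho_J\Big).\tag{4}$$
*If Assumption 3 also holds, then with $\psi=2\max\{1,\bar c_\Psi/\underline c_\Phi\}$,*
$$\big|\tilde V_0(X_0)-\tilde V_0^{\rm E}(X_0)\big|=O_{\mathbb P}\Big(\sqrt{\psi^{T-1}\big(J/M+\rho_J^2\big)}\Big)\qquad\text{as }M\to\infty.\tag{5}$$

Equation (5) is the conclusion of Theorem 2 of SW. The proof is in Appendix A.2.

#### 3.2.2 Discussions

1. By (4), the rate (5) holds for some $\psi$ whenever the $\kappa_t$ are bounded in $J$. This covers every case in which the reasoning of SW is valid, since (2) and their eigenvalue bound for $0\le t\le T-1$ give $\kappa_t^2\le\max\{1,\bar c_\Psi/\underline c_\Phi\}$.

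2. The bound (4) holds under the uncorrected hypotheses of SW, and indeed without their Assumption 5. It then gives the rate (5) with an extra factor of order at most $\Upsilon(J)^T$. If Assumption 3 is known only for $t\ge1$, the extra factor is $\kappa_0=O(\Upsilon(J))$.

3. Suppose that $A_t(x)=\{a_1(x),\dots,a_\ell(x)\}$ and that the law of each $K(X_t^{(1)},a_i(X_t^{(1)}))$, restricted to $\mathcal K_t$, is at most $c\,\mathsf Q_t$ with $c\ge1$. Bounding a maximum by a sum gives $\kappa_t^2\le\ell c$ for every basis. This is a concentrability condition in the spirit of Munos and Szepesvári (2008). At $t=0$ the user can enforce it by giving $\mathsf Q_0$ atoms at the post-action values of $X_0$.

## 4 An Example: Both Corrections Are Needed

Let $T\ge1$, $\mathcal X_R=[-2,2]$, $X_0=0$, and
$$A_t(x)=[0,(1-|x|)_+],\qquad K(x,a)=a,\qquad H(k,e)=e.$$
The innovations are uniform on $\{-1,1\}$. The reward at time $1$ is the state $x$, and all other rewards vanish. Let $\mathsf Q_t$ be uniform on $\mathcal K_t=[0,1]$. Take $\mathcal H_J=\mathcal S_J$, $J=\lfloor\log_{100}M\rfloor$, and, for a fixed sign $\theta\in\{-1,1\}$,
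$$\phi_j(k)=\theta\,7^{j+1}k^{(49^{j+1}-1)/2}.$$

**Proposition 1.** *For either sign, this model satisfies all the printed hypotheses of Theorem 2 of SW with $\rho_J=10^{-J}$, but (5) fails for every $\psi$. Moreover:*

*(i) if $\theta=-1$, their eigenvalue bound also holds at $t=0$;*

*(ii) if $\theta=1$, the bound in Assumption 3 holds for all $t\ge1$.*

Part (i) shows that the absolute values cannot be dropped from Assumption 3. Part (ii) shows that the initial time cannot be dropped. The proof is in Appendix A.3.

## 5 Conclusion

On the event that the designs are well conditioned, the root-mean-square error of the BSBU algorithm obeys a linear recursion. Regression adds the noise and the approximation error, and maximization multiplies the total by at most $\sqrt2\,\kappa_t$. Iterating gives the rate of Shen and Weng, with explicit constants, under the corrected form of their eigenvalue condition.

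## Appendix A: Proofs of Statements

### A.1 Proof of Theorem 1

We pair the actions of the two problems. Given $\mathsf a\in\mathcal A$, put $\tilde a_t=a_t$ if $X_t=X_t^R$, and $\tilde a_t=\alpha_t(X_t^R)$ otherwise. Given $\tilde{\mathsf a}\in\mathcal A^R$, recursively put $a_t=\tilde a_t$ if $X_t=X_t^R$, and $a_t=\alpha_t(X_t)$ otherwise. The point $\mathcal Q(y)$ is interior only if $\mathcal Q(y)=y$. So in both constructions, by induction, $X_t=X_t^R$ and $a_t=\tilde a_t$ as long as $X_t^R$ is interior. Afterwards $X^R$ ignores the action. Thus the paired actions generate the same $X^R$, and each is admissible for its own problem. Their rewards at time $t$ agree on $\{X_t=X_t^R\}$, and in particular at $t=0$. For $1\le t\le T$, Cauchy–Schwarz bounds the expected absolute difference by
$$\mathbb E\Big[\big(\sqrt{\xi(R)}+\sqrt{B(X_t)}\big)\mathbb I_{\{X_t\ne X_t^R\}}\Big]\le\sqrt{2(\xi(R)+\zeta)\,\mathcal E(X_0,R)}.$$
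Sum over $t$ and take suprema in both directions. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Preliminary lemma

Fix $t$. Equip $\mathbb R^M$ with the inner product $\langle v,w\rangle_M=M^{-1}\sum_mv_mw_m$ and its norm $|\cdot|_M$. Identify a function $g$ on $\mathcal K_t$ with the vector $(g(X_{t^+}^{(m)}))_m$, and let $\Pi$ be the orthogonal projection onto the image of $\mathcal S_J$. Define the noise vector $\eta$ and the event $E_t$ by
$$\eta_m=\tilde V_{t+1}(X_{t+1}^{(m)})-\tilde C_t(X_{t^+}^{(m)}),\qquad E_t=\big\{\|g\|_{\mathsf Q_t}\le\sqrt2\,|g|_M\text{ for all }g\in\mathcal S_J\big\}.$$

**Lemma 1.** *Under Assumption 2,*
$$\mathbb E|\Pi\eta|_M^2\le\frac{\sigma^2(J+1)}M\qquad\text{and}\qquad\mathbb P(E_t^c)\le\frac{4(J+1)\Upsilon^2(J)}{\underline c_\Phi M}.$$

*Proof.* Given the design points $X_{t^+}^{(m)}$, the matrix $\Pi$ is fixed, and the $\eta_m$ are independent and centered with variance at most $\sigma^2$. Hence $\mathbb E[\eta^\top\Pi\eta]\le\sigma^2\,\mathbb E\operatorname{tr}\Pi\le\sigma^2(J+1)$, which is the first bound.

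For the second, let $u_m=\Phi_t^{-1/2}\phi(X_{t^+}^{(m)})$ and $\Gamma=M^{-1}\sum_mu_mu_m^\top$. Then $\mathbb E\Gamma=I$, $\mathbb E|u_1|^2=J+1$, and $|u_1|^2\le\Upsilon^2(J)/\underline c_\Phi$. Summing the variances of the entries gives, in the Frobenius norm,
$$\mathbb E\|\Gamma-I\|_F^2\le\frac{\mathbb E|u_1|^4}{M}\le\frac{(J+1)\Upsilon^2(J)}{\underline c_\Phi M}.$$
For $g=\beta^\top\Phi_t^{-1/2}\phi$ we have $\|g\|_{\mathsf Q_t}^2=|\beta|^2$ and $|g|_M^2=\beta^\top\Gamma\beta$. So $E_t$ holds whenever $\|\Gamma-I\|_F\le1/2$, and Markov's inequality finishes the proof. ∎

#### A.2.2 Proof of the main result

Let $G_t=E_t\cap\dots\cap E_{T-1}$, with $G_T$ the sure event. By Lemma 1, $G=G_0$ satisfies the stated probability bound. Put
$$D_t=\tilde V_t^{\rm E}-\tilde V_t,\qquad d_t=\tilde C_t^{\rm E}-p_t\in\mathcal S_J,\qquad e_t=\|\mathbb I_{G_t}D_t(X_t^{(1)})\|_2.$$
Then $e_T=0$, and $e_0$ is the left side of (4). The objects $G_t$, $D_t$, $d_t$ depend only on the draws at steps $t,\dots,T-1$. They are therefore independent of the points $X_t^{(m)}$, which are drawn at step $t-1$ (or are constant, if $t=0$).

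*Maximization.* Two suprema differ by at most the supremum of the absolute difference, so (1) and Assumption 2(iii) give $|D_t|\le d_t^*+\rho_J$. Apply (3) conditionally on the draws at steps $t,\dots,T-1$, and then use $G_t=E_t\cap G_{t+1}$. This yields
$$e_t\le\kappa_t\big\|\,\mathbb I_{G_t}\|d_t\|_{\mathsf Q_t}\big\|_2+\rho_J\le\sqrt2\,\kappa_t\big\|\,\mathbb I_{G_{t+1}}|d_t|_M\big\|_2+\rho_J.\tag{6}$$

*Regression.* The segment from the minimizer $\tilde C_t^{\rm E}$ to $p_t$ lies in $\mathcal H_J$. Differentiating the squared loss along it gives $\langle d_t,Y-\tilde C_t^{\rm E}\rangle_M\ge0$. Hence $|d_t|_M^2\le\langle d_t,Y-p_t\rangle_M$, and since $\Pi d_t=d_t$, we get $|d_t|_M\le|\Pi(Y-p_t)|_M$. Now
$$Y-p_t=w+\eta+(\tilde C_t-p_t),\qquad\text{where } w_m=D_{t+1}(X_{t+1}^{(m)}).$$
Therefore $|d_t|_M\le|w|_M+|\Pi\eta|_M+\rho_J$. Each $\mathbb I_{G_{t+1}}w_m$ has second moment $e_{t+1}^2$, so Minkowski's inequality and Lemma 1 give
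$$\big\|\,\mathbb I_{G_{t+1}}|d_t|_M\big\|_2\le e_{t+1}+\sigma\sqrt{(J+1)/M}+\rho_J.\tag{7}$$

*Iteration.* Put $\Delta=\sigma\sqrt{(J+1)/M}+2\rho_J$. Since $\kappa_t\ge1$, (6) and (7) combine to
$$e_t\le\sqrt2\,\kappa_t\,(e_{t+1}+\Delta).$$
Thus $e_0\le\Delta\,\kappa_0\cdots\kappa_{T-1}\sum_{s=1}^T2^{s/2}$. The sum is at most $4\cdot2^{T/2}$, which proves (4).

Suppose now that Assumption 3 holds. For $g=\beta^\top\phi$, put $b=(|\beta_j|)_j$. Then $g^*\le b^\top\bar{\mathbf h}_t$, so
$$\|g^*(X_t^{(1)})\|_2^2\le b^\top\Psi_tb\le\bar c_\Psi|\beta|^2\le(\bar c_\Psi/\underline c_\Phi)\|g\|_{\mathsf Q_t}^2.$$
Hence $2\kappa_t^2\le\psi$ and $e_0\le4\psi^{T/2}\Delta$. By Markov's inequality, for every $L>0$,
$$\mathbb P\big(|D_0(X_0)|>L\,\psi^{(T-1)/2}\Delta\big)\le\mathbb P(G^c)+16\psi/L^2.$$
Here $\mathbb P(G^c)\to0$ by Assumption 2(v), and $\Delta^2=O(J/M+\rho_J^2)$. This proves (5). ∎

### A.3 Proof of Proposition 1

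*The hypotheses hold.* The state stays in $\{-1,0,1\}$, so Assumptions 1–3 of SW hold with $\mathcal E=0$, $B(x)=1+x^2$, $\zeta=2$, and $\xi=4$. We have $\tilde C_t=0$ for all $t$, and $\tilde V_0(0)=0$. So we may take $p_t=0$ and $\sigma=1$. Integration gives
$$(\Phi_t)_{ij}=\frac2{7^{i-j}+7^{j-i}}.$$
The diagonal entries equal $1$, and the other entries in each row sum to at most $4\sum_{r\ge1}7^{-r}=2/3$. The eigenvalues therefore lie in $[1/3,5/3]$. We may take $\Upsilon^2(J)=2\cdot49^{J+1}$, and then $\Upsilon^2(J)J/M\to0$ because $M\ge100^J$. The design has compact support, so Assumption 4 of SW holds.

The action sets are compact, and $K$ and the $\phi_j$ are continuous, which is their Assumption 5(i). If $\theta=-1$, then $\mathbf h_t\equiv0$ for every $t\ge0$, because $\phi_j\le0=\phi_j(0)$ and the action $0$ is always available. If $\theta=1$, then $\mathbf h_t(X_t^{(1)})=\bar{\mathbf h}_t(X_t^{(1)})=0$ for $t\ge1$, because $A_t(\pm1)=\{0\}$. This gives their Assumption 5(ii), and parts (i) and (ii).

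*The rate fails.* Since $A_1(\pm1)=\{0\}$ and $\phi(0)=0$, we have $\tilde V_1^{\rm E}(\pm1)=\pm1$; for $T=1$ this holds by definition. The responses at step $0$ are thus the signs $\varepsilon_1^{(m)}$, which are independent of the design. On $E_0$ the least-squares fit is unique and linear in the responses, so
$$W:=\tilde C_0^{\rm E}(1)=\sum_mv_m\varepsilon_1^{(m)},$$
with weights $v_m$ depending only on the design. The action $1$ is available at $X_0$, so $\tilde V_0^{\rm E}(0)\ge\varphi W$.

Least squares reproduces $\phi_J$, that is, $\phi_J(1)=\sum_mv_m\phi_J(X_{0^+}^{(m)})$. By Cauchy–Schwarz, $49^{J+1}\le M|v|^2|\phi_J|_M^2$. Since $\mathbb E|\phi_J|_M^2=1$, Markov's inequality and Lemma 1 show that, with probability at least $1/2-o(1)$, the event $E_0$ holds and $|v|^2\ge49^{J+1}/(2M)$.

Given such a design, $W$ is symmetric, with second moment $|v|^2$ and fourth moment at most $3|v|^4$. The Paley–Zygmund inequality states that $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ for $Z\ge0$ with $0<\mathbb EZ^2<\infty$. Applied to $Z=W^2$, it shows that $W\ge|v|/\sqrt2$ with conditional probability at least $1/24$. Therefore
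$$\liminf_{M\to\infty}\mathbb P\Big(\tilde V_0^{\rm E}(0)-\tilde V_0(0)\ge\frac{\varphi\,7^{J+1}}{2\sqrt M}\Big)\ge\frac1{48}.$$
On the other hand, $\rho_J^2\le100/M$, so (5) would make the error $O_{\mathbb P}(\sqrt{J/M})$. This is impossible, because $7^J/\sqrt J\to\infty$. ∎
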